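# A Short Proof of the Midpoint 2-Approximation for Generalized Minimax Regret with Linear Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing a linear objective over a nonempty compact set, with coefficients described by a belief function that has finitely many focal sets, each a Cartesian product of closed bounded intervals. Vu, Afifi, Lefèvre and Pichon proved that optimizing under the mass-weighted midpoint scenario gives a 2-approximation for Yager's generalized minimax regret criterion. We prove their theorem by one chain of three inequalities, with no auxiliary lemma and no case distinction. The same chain gives the factor 2 for compact centrally symmetric focal sets, and the factor $k$ for focal sets with at most $k\ge 2$ elements.

**Keywords:** Minimax regret · Belief functions · Midpoint scenario · Approximation.

## 1 Introduction

A solution chosen before its costs are known can be judged by how far it falls short of the solution that proves best. Minimizing the largest such shortfall is hard in general, even for linear programs with interval costs [9]. A cheap substitute is to replace each interval by its midpoint. Kasperski and Zieliński [8] showed that this loses at most a factor 2 for combinatorial problems. Conde extended the guarantee to compact feasible sets [5] and, as reported in [4], to scenario sets with a point of symmetry [6].

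These results concern a single scenario set. A belief function [11] distributes weight over several such sets, and Yager's criterion [13] averages the corresponding maximum regrets. Vu, Afifi, Lefèvre and Pichon [12, Proposition 2] proved that the factor 2 persists when the feasible set is compact and the finitely many scenario sets are products of intervals. This theorem is our subject. We do not revisit their separate tractability results for finite frames.

The proof in [12] follows [5]. It splits the coordinates by the sign of the difference of two solutions and evaluates maxima over boxes explicitly. This gives a lower bound on the optimum, while an upper bound for the midpoint solution comes from [5, Property 2.2]. A rearrangement of the signed sums then connects the two bounds.

Our proof needs none of these steps. It combines two known ideas. The first is to compare a maximum of regrets with their sum, as in the $k$-approximation of Aissi, Bazgan and Vanderpooten for $k$ scenarios (see [1] and [10, Theorem 3]). The second is to pair a scenario with its opposite. Chassein and Goerigk [3] and Mastin, Jaillet and Chin [10] used such pairs to bound the optimum from below and recover the factor 2, for one box and binary solutions (see also [7, Section 3.2]). What we add is the observation that it suffices to reflect one worst scenario of the midpoint solution in each focal set. Nothing about these scenarios then has to be computed.

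Sections 2 and 3 fix the notation. Section 4 contains the proof and compares it with earlier ones. Section 5 treats other focal sets, and Section 6 concludes.

## 2 Belief function theory

Let $\Omega\subseteq\mathbb{R}^n$ be a closed set containing an unknown vector. A mass function $m$ on $\Omega$ is specified by nonempty closed sets $F_1,\dots,F_K\subseteq\Omega$, its focal sets, and positive weights $m(F_1),\dots,m(F_K)$ with sum 1. The belief in an event is the total weight of the focal sets contained in it [11]. All focal sets below are compact.

## 3 Problem formulation

Let $\mathcal{X}\subseteq\mathbb{R}^n$ be nonempty and compact. For a scenario $c\in\mathbb{R}^n$, the underlying problem is

$$val^*(c):=\min\{c^Tx : x\in\mathcal{X}\}. \tag{P}$$

The additional assumption $\mathcal{X}\subseteq\mathbb{R}^n_{\ge0}$ made in [12] will not be needed.

### 3.1 The minimax regret criterion

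For $x\in\mathcal{X}$, the regret under $c$ and the maximum regret over a nonempty compact set $F$ are

$$R(x,c):=c^Tx-val^*(c)\ \ge\ 0,\qquad R^F(x):=\max_{c\in F}R(x,c).$$

The maximum is attained, because $c\mapsto R(x,c)=\max_{z\in\mathcal{X}}c^T(x-z)$ is finite and convex on $\mathbb{R}^n$, hence continuous. The classical criterion minimizes $R^F$ for one given set $F$.

### 3.2 The generalized minimax regret criterion

Given a mass function $m$, Yager's criterion [13] leads to the problem

$$\min_{x\in\mathcal{X}}\overline{R}(x),\qquad\text{where }\ \overline{R}(x):=\sum_{r=1}^K m(F_r)R^{F_r}(x). \tag{GMR}$$

The classical criterion is the case $K=1$.

## 4 When the focal sets are Cartesian products of intervals

Suppose that $F_r=\times_{i=1}^n[l_i^r,u_i^r]$ for every $r$, where $l^r,u^r\in\mathbb{R}^n$. The midpoint scenario of [12] is

$$\overline{c}:=\sum_{r=1}^K m(F_r)\,\frac{l^r+u^r}{2}.$$

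**Proposition 1 ([12, Proposition 2]).** *For such focal sets, let $y$ be any optimal solution of (P) under $\overline{c}$. Then $\overline{R}(y)\le2\overline{R}(x)$ for every $x\in\mathcal{X}$, and in particular for every optimal solution $x$ of (GMR).*

*Proof.* For each $r$, choose $c^r\in F_r$ with $R(y,c^r)=R^{F_r}(y)$. Its reflection $d^r:=l^r+u^r-c^r$ also lies in $F_r$. Since $c^r+d^r=l^r+u^r$, the function

$$S(x):=\sum_{r=1}^K m(F_r)\bigl(R(x,c^r)+R(x,d^r)\bigr)$$

equals $2\overline{c}^Tx$ plus a constant, so $y$ minimizes it over $\mathcal{X}$. Hence

$$\overline{R}(y)\ \le\ S(y)\ \le\ S(x)\ \le\ 2\overline{R}(x), \tag{1}$$

where the first inequality holds because $R(y,d^r)\ge0$, and the last because $c^r,d^r\in F_r$. □

*Remark 1.* Proposition 1 does not follow by applying the results of [3,5,6,8,10] to each focal set, because $y$ need not achieve any finite ratio on an individual one. Write $e_i$ for the unit vectors, and take $\mathcal{X}=\{e_1,e_2\}$, $F_1=\{(0,1)\}$ and $F_2=\{(1,0)\}$, with masses $2/3$ and $1/3$. Then $y=e_1$ and $R^{F_2}(y)=1$, whereas $R^{F_2}(e_2)=0$. This is why (1) uses the optimality of $y$ only after summing over $r$.

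*Remark 2.* The arguments closest to ours are those of [3,10], where $K=1$ and $\mathcal{X}\subseteq\{0,1\}^n$. In that setting $S(y)/2$ is a lower bound of the kind they study, and a worst scenario is explicit: take the upper endpoint where $y_i=1$ and the lower endpoint elsewhere. Moreover, $y$ remains optimal under the opposite scenario, so the lower bound can be evaluated as exactly half the maximum regret of $y$. With several focal sets this evaluation fails, since $R(y,d^2)=1$ in Remark 1. The chain (1) shows that it is also unnecessary. The inequality $R(y,d^r)\ge0$ suffices, so extreme scenarios, binary variables and duality play no role, even when $K=1$.

*Remark 3.* The factor 2 is known to be tight for the midpoint method (see [3]). For example, let $\mathcal{X}=\{e_1,e_2,e_3\}$ and let $[1,1]\times[0,2]\times[0,2]$ be the only focal set. Then $y=e_2$ is optimal under $\overline{c}=(1,1,1)$ and has $\overline{R}(y)=2$, while $\overline{R}(e_1)=1$.

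## 5 Beyond Cartesian products of intervals

The shape of $F_r$ served only to ensure that $d^r\in F_r$. For a less symmetric set, we can shorten the reflection and give the reflected scenario more weight. Condition (2) below is the one underlying Minkowski's measure of symmetry, which Bertsimas, Goyal and Sun [2] used to obtain approximation bounds in stochastic and adaptive optimization.

**Proposition 2.** *Let the focal sets be compact, and suppose that $s>0$ and $a^1,\dots,a^K\in\mathbb{R}^n$ satisfy*

$$a^r+\frac{a^r-c}{s}\in\operatorname{conv}F_r\qquad\text{for all } r \text{ and all } c\in F_r. \tag{2}$$

*If $y$ is optimal for (P) under $\overline{a}:=\sum_r m(F_r)a^r$, then $\overline{R}(y)\le(1+s)\overline{R}(x)$ for every $x\in\mathcal{X}$.*

*Proof.* Choose $c^r\in F_r$ with $R(y,c^r)=R^{F_r}(y)$, and put $d^r:=a^r+(a^r-c^r)/s$. By (2) and the convexity of $R(x,\cdot)$, we have $0\le R(x,d^r)\le R^{F_r}(x)$ for all $x\in\mathcal{X}$. Since $c^r+sd^r=(1+s)a^r$, the function

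$$S(x):=\sum_{r=1}^K m(F_r)\bigl(R(x,c^r)+sR(x,d^r)\bigr)$$

equals $(1+s)\overline{a}^Tx$ plus a constant. Therefore $\overline{R}(y)\le S(y)\le S(x)\le(1+s)\overline{R}(x)$. □

*Remark 4.* If each compact set $F_r$ is symmetric about a point $a^r$, then (2) holds with $s=1$ and the factor is 2. The case $K=1$ is the setting of [6].

If instead each $F_r$ has at most $k$ elements, where $k\ge2$, let $a^r$ be their average and take $s=k-1$. The point in (2) is then $(ka^r-c)/(k-1)$, which is a convex combination of the elements of $F_r$ because $k/|F_r|\ge1$. The factor is thus $k$, and $K=1$ recovers the bound in [1].

## 6 Conclusion

For focal sets that are products of intervals, the midpoint guarantee of Vu, Afifi, Lefèvre and Pichon follows from three facts: regret is nonnegative, regret under a fixed scenario is affine in the solution, and a box is symmetric about its center. The same argument gives the factor $1+s$ for compact focal sets satisfying (2).

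## References

1. Aissi, H., Bazgan, C., Vanderpooten, D.: Min-max and min-max regret versions of combinatorial optimization problems: a survey. Eur. J. Oper. Res. **197**(2), 427–438 (2009)
2. Bertsimas, D., Goyal, V., Sun, X.A.: A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. Math. Oper. Res. **36**(1), 24–54 (2011)
3. Chassein, A., Goerigk, M.: A new bound for the midpoint solution in minmax regret optimization with an application to the robust shortest path problem. Eur. J. Oper. Res. **244**(3), 739–747 (2015)
4. Chassein, A., Goerigk, M.: Min-max regret problems with ellipsoidal uncertainty sets. arXiv:1606.01180 (2016)
5. Conde, E.: A 2-approximation for minmax regret problems via a mid-point scenario optimal solution. Oper. Res. Lett. **38**(4), 326–327 (2010)
6. Conde, E.: On a constant factor approximation for minmax regret problems using a symmetry point scenario. Eur. J. Oper. Res. **219**(2), 452–457 (2012)
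7. Gilbert, H., Spanjaard, O.: A double oracle approach to minmax regret optimization problems with interval data. Eur. J. Oper. Res. (2017). arXiv:1602.01764
8. Kasperski, A., Zieliński, P.: An approximation algorithm for interval data minmax regret combinatorial optimization problems. Inf. Process. Lett. **97**, 177–180 (2006)
9. Kasperski, A., Zieliński, P.: Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935 (2026)
10. Mastin, A., Jaillet, P., Chin, S.: Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043 (2014)
11. Shafer, G.: A mathematical theory of evidence. Princeton University Press (1976)
12. Vu, T.A., Afifi, S., Lefèvre, É., Pichon, F.: Optimization under severe uncertainty: a generalized minimax regret approach for problems with linear objectives. In: Belief Functions: Theory and Applications (BELIEF 2024). Springer (2024)
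13. Yager, R.R.: Decision making using minimization of regret. Int. J. Approx. Reason. **36**(2), 109–128 (2004)
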